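# Generic Identification of the Joint Law of Potential Outcomes under Repeated Self-Selection with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo and Geng showed that self-censored outcomes can identify one another. We ask whether this remains true in causal inference, where the value under $R=0$ is a second potential outcome. We study a panel with a binary treatment and a $k$-level outcome. At every wave, treatment may depend arbitrarily on both current potential outcomes, a hidden confounder with $d$ levels, and the treatments and outcomes of the last $m$ waves. The potential outcomes and the confounder follow a Markov process that may respond to treatment and to those $m$ waves. For almost every parameter of this model, $m+3+2\lceil\log_{2k}d\rceil$ waves identify the joint law of the two potential outcomes at an interior wave. No instrument, randomization or external proxy is used. For $d=1$, the count $m+3$ is exact for every $k$, even for the average effect. For general $d$, the count is within four waves of optimal. When $m=0$ and $d=1$, we also obtain identification for continuous outcomes, under overlap and an explicit persistence condition.

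**Key words and phrases:** Causal inference, Joint law of potential outcomes, Self-censoring, Selection on gains, Unmeasured confounding

## 1. Introduction

Nabi et al. (2025) describe a missing data problem as a causal problem in which one potential outcome, $L^{(0)}$, is the constant "?". Within this framework, Luo and Geng (2025) show that two dependent binary outcomes can have an identifiable law although each causes its own missingness. When one missingness indicator affects the other, they restore identification with a baseline or follow-up measurement that is itself self-censored. Related results appear in Ma et al. (2003) and Li et al. (2023).

In this paper, we remove the restriction that $L^{(0)}$ is constant. Self-censoring then becomes self-selection on both potential outcomes, as in Roy (1951). The missing data arguments start from complete cases, and now there are none, because nobody reveals both outcomes. We show that in a Markov panel with finite memory and finite state space, self-selected waves nevertheless generically identify one another. The identified object is the joint law of the potential outcomes, which includes average effects, probabilities of benefit and harm, and probabilities of causation.

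Earlier routes to this joint law use other information. Shingaki and Kuroki (2021) use proxy covariates for the four response types of a binary outcome. Carneiro et al. (2003) and Shin (2024) make the potential outcomes independent given latent variables. Wu and Mao (2025) combine several trials, and Koch and Imai (2026) restrict the support. The closest causal analogue of self-censoring is Park et al. (2024), whose proxy is independent of treatment given the untreated outcome alone and identifies the effect on the treated.

The use of past and future waves as proxies for a hidden state appears in Hu and Shum (2012) and, building on Miao et al. (2018), in Deaner (2018). Their invertibility conditions require proxies as rich as the hidden state. In our three-wave case, that state has $k^2$ values and each neighbouring wave has only $2k$. We proceed by matching subspaces across the treatment arms. Subspace intersection is also used in sparse component analysis (Georgiev et al., 2005), and our linearization of a rank-one condition is in the spirit of De Lathauwer (2006). We prove genericity by exhibiting one parameter value, as in Allman et al. (2009).

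We first give a rank condition for a single treatment, then determine how many waves a panel needs, and finally consider continuous outcomes. Complete proofs are in the Supplementary Material below.

## 2. Identification in Self-Selection Models

Let $S=(L^{(0)},L^{(1)})$ be the potential outcomes, $R\in\{0,1\}$ the treatment, and $L=L^{(R)}$ the observed outcome. Let $U$ be a hidden confounder, and call $X=(S,U)$ the state. Until Section 2.3, all variables take finitely many values. The outcomes take $k\ge2$ real values and $U$ takes $d\ge1$ values. Treatment may be confounded even when $d=1$, since it may depend on $S$.

A quantity is *identifiable* at a law if every law in the model with the same observed distribution gives it the same value. In Sections 2.1 and 2.2, the competing laws need not satisfy any rank or positivity condition.

### 2.1 Identification with Baseline and Follow-up Measurements

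Suppose we observe $(Z,C,R,L,W)$, where $(Z,C)$ are baseline measurements and $W$ is a follow-up measurement.

**Assumption 1.** (i) $R\perp\!\!\!\perp Z\mid(X,C)$ and (ii) $W\perp\!\!\!\perp(Z,C)\mid(X,R)$.

Assumption 1 allows $C$ to affect both the state and the treatment, and it allows treatment to affect $W$. If $L^{(0)}$, $U$ and $C$ are constant, part (i) is the condition on an auxiliary variable used for self-censoring.

Define the *slice* $I_{a,y}=\{x:l^{(a)}=y\}$, which has $N=kd$ elements. For $s=(s_0,s_1)$, the slices $I_{0,s_0}$ and $I_{1,s_1}$ meet in a set $I_s$ of $d$ states. Put
$$f_{a,x}(z,c)=p(z,c,x,R=a),\qquad q_{a,x}(w)=p(w\mid x,R=a).$$
The observed vectors $p_{a,y,w}(z,c)=p(z,c,R=a,L=y,w)$ then satisfy
$$p_{a,y,w}=\sum_{x\in I_{a,y}}q_{a,x}(w)f_{a,x}.\tag{2.1}$$

We construct three families of spaces from the observed law.

- $V_{a,y}$ is the span of the vectors $p_{a,y,w}$ as $w$ varies.
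- $\mathcal T_s$ consists of the matrices $M$ with columns in $V_{0,s_0}$ and rows in $V_{1,s_1}$ such that
$$M\{(z,c),(z',c)\}=M\{(z',c),(z,c)\}\quad\text{for all }z,z',c.\tag{2.2}$$
- $F_{0,s}$ is the span of all columns, and $F_{1,s}$ the span of all rows, of the matrices in $\mathcal T_s$.

Equation (2.2) expresses that a treated and an untreated subject with the same state and the same $C$ have exchangeable values of $Z$.

**Lemma 1.** *Under Assumption 1, the law of $(Z,C,S,R,W)$ is identifiable if*
$$\dim V_{a,y}=kd\quad\text{and}\quad\dim F_{a,s}=d\qquad\text{for all }a,y,s.\tag{2.3}$$
*In that case $V_{a,y}=\bigoplus_{s:s_a=y}F_{a,s}$, and $p(\cdot,\cdot,S=s,R=a,w)$ is the component of $p_{a,s_a,w}$ in $F_{a,s}$.*

Condition (2.3) involves only the observed law. When $C$ is absent,
$$F_{0,s}=F_{1,s}=V_{0,s_0}\cap V_{1,s_1}.\tag{2.4}$$
If also $d=1$, the baseline distribution of subjects with $S=s$ is therefore the unique probability vector in the intersection of one space from each arm. The next result gives the exact size of baseline required.

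**Proposition 1.** *Suppose that Assumption 1 holds, $C$ is absent, $d=1$, and the full law is strictly positive.*

*(i) If the vectors $q_{a,x}$ are linearly independent within each slice $I_{a,y}$, then (2.3) is necessary and sufficient for identifiability of the full law.*

*(ii) If $Z$ has at most $2k-2$ levels, the full law is not identifiable. If $Z$ has at least $2k-1$ levels and $W$ has at least $k$, almost every full law is identifiable.*

One self-selected wave has $2k$ observable values, just above this threshold.

### 2.2 Identification with Effects between Waves

We now let the baseline and follow-up be other waves of the same study. At wave $t=1,\dots,T$, the state is $X_t=(S_t,U_t)$, and we observe only $O_t=(R_t,L_t)$. Here $L_t^{(a)}$ is the outcome under $R_t=a$, with earlier treatments at their actual values. Let $H_t=(O_{t-m},\dots,O_{t-1})$ be the recent history, where $m\ge0$ and variables with index below one are omitted. The model is
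$$p(x_1,r_1,\dots,x_T,r_T)=\prod_{t=1}^T K_t(x_t\mid x_{t-1},r_{t-1},h_t)\,\pi_t(r_t\mid x_t,h_t).\tag{2.5}$$

For example, a worker may choose a sector knowing her earnings in both sectors, her ability and her recent employment record. That choice may then change her later earnings and ability.

The numbers $k,d,m$ are given. The kernels $K_t$ and $\pi_t$ are unrestricted and may vary with $t$. They form a parameter $\theta$ in a product of simplices, and "almost every" refers to Lebesgue measure on that product. Write
$$b=1+\lceil\log_{2k}d\rceil,\qquad\tau_t=E(L_t^{(1)}-L_t^{(0)}).$$

**Theorem 1.** *In model (2.5), for almost every $\theta$, the joint law of $(L_t^{(0)},L_t^{(1)},O_1,\dots,O_T)$ is identifiable at each wave $t$ with*
$$m+b+1\le t\le T-b.\tag{2.6}$$

The identifying formula is Lemma 1 with
$$Z=(O_1,\dots,O_{t-m-1}),\qquad C=O_{t-m},\qquad W=(O_{t+1},\dots,O_T),\tag{2.7}$$
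applied conditionally on $D=(O_{t-m+1},\dots,O_{t-1})$. When $m=0$, both $C$ and $D$ are absent. The proof shows that (2.3) holds almost everywhere.

For illustration, take $k=2$, $d=1$, $m=0$ and $T=3$. For each value of $o_2$, arrange $p(o_1,o_2,o_3)$ in a $4\times4$ matrix with rows indexed by $o_1$. Condition (2.3) says that each matrix has rank two, and that each treated matrix placed beside each untreated matrix gives rank three. This is the causal counterpart of the odds ratio inequality of Luo and Geng (2025).

We next show that little can be removed from (2.6).

**Theorem 2.** *In model (2.5), the following statements hold.*

*(i) If $d=1$ and (2.6) fails, then for almost every $\theta$ the average effect $\tau_t$ is not identifiable.*

*(ii) For any $d$, if $(2k)^{t-m}\le d$ or $(2k)^{T-t+1}\le d$, then $\tau_t$ is not identifiable at any $\theta$.*

For $d=1$, Theorems 1 and 2 give a complete generic classification. At waves $m+2,\dots,T-1$ the whole joint law is identifiable, and at the other waves even the average effect is not. Thus $m+3$ waves are necessary and sufficient, whatever the number of outcome levels. For general $d$, the smallest panel that generically identifies an effect has between $m+1+2\lfloor\log_{2k}d\rfloor$ and $m+3+2\lceil\log_{2k}d\rceil$ waves.

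The argument extends to sequences of interventions and to several treatments.

**Corollary 1.** *Suppose that $d=1$ or $m\ge1$, and that $t_0\le t_1$ both satisfy (2.6). Replace $\pi_{t_0},\dots,\pi_{t_1}$ in (2.5) by known treatment rules depending on the observed past. For almost every $\theta$, the resulting law of $(O_1,\dots,O_{t_1})$ is identifiable for all such rules.*

**Corollary 2.** *If treatment in (2.5) has $\nu\ge2$ levels, Theorem 1 holds for the joint law of all $\nu$ potential outcomes, with $b=1+\lceil\log_{2k}(k^{\nu-2}d)\rceil$.*

### 2.3 Identification with Continuous Outcomes

When $m=0$ and $d=1$, an explicit persistence condition can replace both finiteness and genericity.

**Theorem 3.** *Let the outcomes take values in any standard Borel space, and consider (2.5) with $m=0$, $d=1$ and $T=4$. Fix $0<\eta\le1/2$. Restrict the model to laws for which, almost surely and at all applicable waves,*
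$$\eta\le P(R_t=1\mid S_t)\le1-\eta,$$
$$P(S_{t+1}\ne S_t\mid S_t,R_t)\le\eta^2/3,\qquad P(S_{t+1}\ne S_t\mid S_{t+1})\le\eta^2/3.$$
*Then the law of $(L_3^{(0)},L_3^{(1)})$ is identifiable at every law in this model.*

The condition describes potential outcomes that change through occasional shocks. Subject to these bounds, the shock distributions and all four selection rules are arbitrary. The proof uses the bridge function argument of proximal inference (Miao et al., 2018; Deaner, 2018), with existence and completeness derived from persistence.

## 3. Discussion

Self-selected waves can identify one another even though no subject is a complete case. Earlier waves describe subjects who share a pair of potential outcomes, later waves separate these subjects within each arm, and the two arms are then matched.

The Markov assumption concerns both potential outcomes and needs substantive justification. The exceptional set in Theorem 1 also contains meaningful laws. For example, suppose the unrealized outcome is irrelevant to the future given the observed past and $U_t$. Then $\dim V_{a,y}\le d$, so (2.3) fails, and this failure is visible in the observed law. We have not determined the exact number of waves for $d>1$, or treated continuous outcomes with memory or additional confounding.

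## Supplementary Material

### S1. Proof of Lemma 1

Take any law satisfying Assumption 1 with the given observed distribution. By (2.1), $V_{a,y}$ lies in the span of the $N$ vectors $f_{a,x}$, $x\in I_{a,y}$. Since its dimension is $N$, these vectors form a basis of it.

For $x\in I_s$, Assumption 1(i) gives
$$f_{0,x}(z,c)f_{1,x}(z',c)=p(z,c,x)\,p(z',c,x)\,P(R=0\mid x,c)\,P(R=1\mid x,c).$$
This is symmetric in $z$ and $z'$, so $f_{0,x}f_{1,x}^\top\in\mathcal T_s$. Both factors are nonzero, and hence $f_{a,x}\in F_{a,s}$. Comparing dimensions yields
$$F_{a,s}=\operatorname{span}\{f_{a,x}:x\in I_s\}.$$
The direct sum follows. By (2.1), the component of $p_{a,s_a,w}$ in $F_{a,s}$ is
$$\sum_{x\in I_s}q_{a,x}(w)f_{a,x}=p(\cdot,\cdot,S=s,R=a,w).$$
This component depends only on the observed distribution. ∎

### S2. Proof of Proposition 1

Write $p(z,s,a,w)=v_s(z)n_s(a,w)$, where $v_s=p(\cdot\mid s)$. We show that identification fails in two cases.

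First, suppose that $\sum_{s\in I_{a,y}}\delta_sv_s=0$ for some slice and some $\delta\ne0$. Fix $w$ and add $\epsilon\delta_s$ to $n_s(a,w)$ on that slice. For small $\epsilon$, this gives a different positive law with the same observed distribution.

Second, suppose that the $v_s$ are independent within every slice, but the spans of the two slices through some $s$ meet in dimension at least two. The intersection contains a vector $\phi\ne0$ whose entries sum to zero. Replace $v_s$ by $v_s+\epsilon\phi$. For small $\epsilon$, this is a probability vector, and both slices remain bases of their original spans. Expanding the observed vectors in the new bases gives weights close to the old ones, hence positive. Again the full law changes and the observed law does not.

If neither case occurs and the $q_{a,x}$ are independent within slices, then (2.1) and (2.4) give (2.3). Together with Lemma 1, this proves (i).

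If $Z$ has at most $2k-2$ levels, one of the two cases must occur by dimension counting. For the remaining claim, fix $s$. Take $Z$ to be a function of $S$ that is injective on the $2k-1$ pairs sharing a coordinate with $s$, and take $W$ to be the unrealized outcome. Those $2k-1$ vectors $v_{s'}$ are then independent, as are the $q_{a,x}$ within each slice. The corresponding minors are nonzero polynomials in the parameters, so they are nonzero almost everywhere. As there are finitely many $s$, (2.3) holds almost everywhere. ∎

### S3. Proof of Theorem 1

**Step 1: reduction to rank conditions.** Use (2.7), and fix a value of $D$. Given the past and $X_t$, the law of $R_t$ depends only on $(X_t,C,D)$. Given all variables up to wave $t$, the law of $W$ depends only on $(X_t,R_t,D)$. Hence Assumption 1 holds conditionally on $D$ throughout the model.

Normalizing by $p(D)$ does not affect (2.3), so we work with
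$$g_x(z,c)=p(z,c,D,X_t=x),\qquad f_{a,x}(z,c)=g_x(z,c)\,\pi_t(a\mid x,c,D).$$
These quantities and $q_{a,x}(w)$ are polynomials in $\theta$. Consider the following conditions.

**(A)** The vectors $q_{a,x}$, $x\in I_{a,y}$, are independent.

**(B)** If $m=0$, the vectors $g_x$, $x\in I_{0,s_0}\cup I_{1,s_1}$, are independent.

**(C)** If $m\ge1$, the vectors $f_{a,x}$, $x\in I_{a,s_a}$, are independent for each $a$. Moreover, the matrices
$$M_c(\Gamma)=\sum_{x\in I_{0,s_0}}\sum_{x'\in I_{1,s_1}}\Gamma_{xx'}\,f_{0,x}(\cdot,c)f_{1,x'}(\cdot,c)^\top$$
are symmetric for all $c$ only if $\Gamma$ is supported on $\{(x,x):x\in I_s\}$.

Suppose these hold for all indices at a positive $\theta$. Then (2.1) gives $\dim V_{a,y}=N$. If $m=0$, each $f_{a,x}$ is a positive multiple of $g_x$, so (B) and (2.4) give $\dim F_{a,s}=d$. If $m\ge1$, (C) gives
$$\mathcal T_s=\operatorname{span}\{f_{0,x}f_{1,x}^\top:x\in I_s\},\tag{S.1}$$
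with the same conclusion. Lemma 1 then applies.

Each condition is a lower bound on the rank of a polynomial matrix. For the last part of (C), the map $\Gamma\mapsto(M_c-M_c^\top)_c$ always annihilates the stated $d$-dimensional space, so the requirement is rank at least $N^2-d$. It therefore suffices to verify each condition at one parameter value. That value may lie on the boundary, and it may depend on the condition, its indices and $D$.

**Step 2: condition (A).** Since $(2k)^{b-1}\ge d$, we can assign distinct strings of $b-1$ observations to the values of $U$. Say that $b-1$ consecutive waves *display* $U$ if $U$ stays constant over them and the treatments and outcomes spell its string. Model (2.5) permits this, because all these variables can be deterministic functions of $U$.

At wave $t+1$, retain $U_t$ and set both potential outcomes equal to $L_t^{(1-a)}$. Let the next $b-1$ waves display $U_t$, which is possible because $t+b\le T$. Then $W$ determines the state within $I_{a,y}$, proving (A).

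**Step 3: a baseline construction and condition (B).** Make all waves before $t-m-b$ deterministic. Draw $U$ uniformly at wave $t-m-b\ge1$, and let waves $t-m-b,\dots,t-m-2$ display it. At wave $t-m-1$, use the same $U$ and set both potential outcomes equal to an independent uniform variable $Y$.

If $m=0$, let $R_{t-1}$ be a fair coin. The support of $Z$ is then in bijection with the $2kd$ values of $(U,Y,R_{t-1})$, which is a function of $(X_{t-1},R_{t-1})$. Let $X_t$ be a function of this triple that maps onto $I_{0,s_0}\cup I_{1,s_1}$, a set of size $(2k-1)d$. The vectors in (B) have disjoint nonempty supports, proving (B).

**Step 4: carrying the baseline through the memory.** Let $m\ge1$. Use the construction of Step 3 with $R_{t-m-1}=1$, so that $Z$ corresponds to the $N$ values of $(Y,U)$.

Let $Q$ be a positive invertible $k\times k$ stochastic matrix. At wave $t-m$, retain $U$, draw the two potential outcomes independently from $Q(Y,\cdot)$, and let treatment be a fair coin. Let $J$ consist of the unrealized outcome at this wave and $U$. For $c=(r,l)$, the $N\times N$ matrix $\Lambda_c=\{p(z,c,J=j)\}_{z,j}$ has entries
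$$\Lambda_c\{(y,u),(y',u')\}=\frac{Q(y,l)\,Q(y,y')\,1(u=u')}{2N},$$
so it is invertible.

At waves $t-m+1,\dots,t-1$, set the treatment and the realized outcome to the values prescribed by $D$, and copy $J$ into the unobserved coordinates. Then $J$ is a function of $(X_{t-1},R_{t-1})$. We may thus choose any transition probabilities $\kappa_x(j)=P(X_t=x\mid J=j)$, and obtain $g_x(\cdot,c)=\Lambda_c\kappa_x$.

**Step 5: condition (C).** Number the values of $J$, and each of the two slices, by $1,\dots,N$. Give the states in $I_s$ the same numbers $1,\dots,d$ in both slices. Let $e_1,\dots,e_N$ be the standard basis, and define a second basis by
$$\tilde e_j=e_j\quad(j\le d),\qquad\tilde e_j=e_j+e_1\quad(j>d).$$
Set $\kappa_x=e_i/(2N)$ for state $i$ of $I_{0,s_0}$, and $\kappa_x=\tilde e_j/(2N)$ for state $j$ of $I_{1,s_1}$. Assign the remaining probability to a state outside both slices, which exists because $k\ge2$.

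For a given $c$, let $\alpha_i$ be the probability of $R_t=0$ at state $i$ of the first slice. Let $\beta_j$ be the probability of $R_t=1$ at state $j$ of the second. These can be chosen freely for each $c$, subject to $\alpha_i+\beta_i=1$ for $i\le d$. Since $\Lambda_c$ is invertible, $M_c(\Gamma)$ is symmetric exactly when
$$\sum_{i,j}\Gamma_{ij}\,\alpha_i\beta_j\,e_i\tilde e_j^\top\tag{S.2}$$
is symmetric. The variable $C$ has $2k\ge4$ values. We use four of them, with all unspecified probabilities equal to $1/2$.

1. Take $\alpha_i=0$ for $i>d$. Writing (S.2) in the basis $\tilde e$ shows that $\Gamma_{ij}=0$ for $i\le d<j$, and that $\Gamma_{ij}=\Gamma_{ji}$ for $i,j\le d$.

2. Take $\beta_j=0$ for $j>d$, and take distinct $\alpha_i=1-\beta_i\in(0,1)$ for $i\le d$. Then $\Gamma_{ij}=0$ for $j\le d<i$. Also $\Gamma_{ij}(\alpha_i-\alpha_j)=0$ for $i,j\le d$. The upper left block of $\Gamma$ is therefore diagonal, and it contributes a symmetric term to (S.2) for every $c$.

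3. Take all probabilities equal to $1/2$. The entries of (S.2) with $i,j>d$ show that the lower right block of $\Gamma$ is symmetric. Comparing entries $(i,1)$ and $(1,i)$ shows that its row sums vanish.

4. Take distinct $\alpha_i$ for $i>d$. Then $\Gamma_{ij}(\alpha_i-\alpha_j)=0$ for $i,j>d$. The lower right block is thus diagonal with zero row sums, so it vanishes.

This proves the second part of (C). The first part follows by restricting the vectors $f_{a,x}$ to the third value of $c$. There are finitely many conditions and values of $D$, so all hold simultaneously for almost every $\theta$. ∎

### S4. Proof of Theorem 2

**Part (i), $t\le m+1$.** Let $\theta$ be positive. Here $H_t$ is the entire observed past, so $K_t$ and $\pi_t$ can produce any conditional law of $(S_t,R_t)$ given that past.

Modify this law as follows. When $R_t=1$, replace $L_t^{(0)}$ by the largest outcome value with probability $\epsilon$. Let $Q$ be the stochastic matrix of this replacement. The law of $(O_1,\dots,O_t)$ is unchanged, and $\tau_t$ strictly decreases.

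If $t<T$, fix $r_t=1$, $l_t^{(1)}$ and $h_{t+1}$, and view $K_{t+1}$ as a matrix with rows indexed by $l_t^{(0)}$. Replace each such matrix by $Q^{-1}K_{t+1}$. Its rows sum to one, and it is positive for small $\epsilon$. The factors $Q$ and $Q^{-1}$ cancel in the law of $(O_1,\dots,O_t,X_{t+1})$. Keeping $\pi_{t+1}$ and all later kernels therefore preserves the observed law.

**Part (i), $t=T$.** Let $\theta$ be positive, fix a value $h$ of $H_T$, and define the $2k\times k^2$ matrix
$$A\{(a,y),s\}=\pi_T(a\mid s,h)\,1(s_a=y).$$
A left null vector $(\alpha,\beta)$ satisfies
$$\alpha(s_0)\pi_T(0\mid s,h)+\beta(s_1)\pi_T(1\mid s,h)=0\quad\text{for all }s.$$
If it is nonzero, all its entries are nonzero, and the $k\times k$ matrix of treatment odds has rank one. Hence $A$ has full row rank for almost every $\theta$.

Let $\mu=p(S_T=\cdot\mid h)$. In the law of $(S_T,R_T)$ given $h$, move mass $\epsilon$ between two treated cells that differ only in $l^{(0)}$. This defines $\mu'$, $\pi_T'$ and $A'$ with $A'\mu'=A\mu$. Replace each vector $K=K_T(\cdot\mid x_{T-1},r_{T-1},h)$ by
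$$K'=K+\mu'-\mu+(A')^+(A-A')(K-\mu),$$
where $(A')^+$ is the Moore–Penrose inverse.

For small $\epsilon$, $A'$ has full row rank, $K'$ is positive, and $A'K'=AK$. The columns of $A$ and $A'$ sum to one, so $K'$ is a probability vector and the observed law is unchanged. Given $H_T=h$, the average of $K$ is $\mu$, so the average of $K'$ is $\mu'$. Thus $\tau_T$ changes.

**Part (ii).** We reproduce the observed law while leaving the unrealized outcome at wave $t$ arbitrary.

Suppose $(2k)^{t-m}\le d$. For $j\le t$, let $U_j$ record $(O_1,\dots,O_{j-\max(m,1)})$. This record can be updated from $(X_{j-1},R_{j-1},H_j)$, and together with $H_j$ it gives the entire observed past. We can therefore give $O_j$ its original conditional law and choose the unrealized outcome freely. If $t<T$, then $(X_t,R_t,H_{t+1})$ determines $(O_1,\dots,O_t)$. Draw $X_{t+1}$ from its original conditional law given these observations, and keep the remaining kernels.

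Suppose instead that $(2k)^{T-t+1}\le d$. Keep the kernels before wave $t$. Draw $(O_t,\dots,O_T)$ from its original law given $(X_{t-1},R_{t-1},H_t)$, store it in $U_t$, and let waves $t,\dots,T$ read it off. The unrealized outcome is again free.

In either case, set the unrealized outcome to the minimum value for treated subjects and the maximum for untreated subjects, or the reverse. The two resulting values of $\tau_t$ differ by the range of the outcome. ∎

### S5. Proofs of the Corollaries

*Corollary 1.* We first show that at each wave satisfying (2.6), the law of $(X_t,O_1,\dots,O_T)$ is identifiable up to a relabelling of $U_t$ depending on $(S_t,D)$. For $d=1$, this is Theorem 1.

For $m\ge1$, (S.1) and independence show that the rank-one elements of $\mathcal T_s$ are the nonzero multiples of its $d$ generators. By Section S1, any competing parameter supplies $d$ independent rank-one elements $f'_{0,x}f_{1,x}'^\top$ of the same space. After a permutation of $I_s$, each $f'_{a,x}$ is therefore proportional to $f_{a,x}$, for both $a$. Uniqueness of the expansion (2.1) gives $q'_{a,x}(w)f'_{a,x}=q_{a,x}(w)f_{a,x}$, as required.

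For $t_0\le t<t_1$,
$$p\{z,c,D,O_t=(a,y),X_{t+1}=x'\}=\sum_{x\in I_{a,y}}f_{a,x}(z,c)\,K_{t+1}(x'\mid x,a,h_{t+1}).$$
Here $h_{t+1}$ does not involve $(z,c)$, and the $f_{a,x}$ are independent. This determines $K_{t+1}$ up to the same relabellings.

Under the intervention, the probability of an observed path is
$$\sum p(o_1,\dots,o_{t_0-1},x_{t_0})\prod_{t=t_0+1}^{t_1}K_t(x_t\mid x_{t-1},r_{t-1},h_t)$$
multiplied by the known treatment probabilities, where the sum is over states consistent with the path. For a fixed path, the relabellings only permute the terms. ∎

*Corollary 2.* Fix two treatment levels $a,a'$, and regard the other potential outcomes as part of $U$. Section S1 does not use that the two treatment probabilities sum to one. The constructions in Section S3 remain available, with the other levels given probability zero except where $D$ prescribes them. At those waves, the unobserved coordinates still have $N=k^{\nu-1}d$ values and can hold $J$.

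Hence, for almost every $\theta$, the observed law determines the span of the basis vectors $f_{a,x}$ with any prescribed $(l^{(a)},l^{(a')})$. Intersecting these spans over $a'\ne a$ gives the span for a prescribed vector of all potential outcomes. Decomposing (2.1) along these spaces gives the joint law. ∎

### S6. Proof of Theorem 3

Put $\epsilon=\eta^2/3\le1/12$ and $Z=(O_1,O_2)$. Let $P$ and $P'$ be laws in the model with the same observed distribution. Under both, $Z\perp\!\!\!\perp(R_3,O_4)\mid S_3$.

**Step 1: a bridge function under $P$.** Let $\mu_t$ be the law of $S_t$. The last persistence condition gives $\mu_t\ge(1-\epsilon)\mu_{t+1}$. Successive conditioning then gives, for every measurable $B$,
$$P(S_1=S_2=S_3\in B,\,R_1=0,\,R_2=1)\ge\eta^2(1-\epsilon)^2\mu_1(B)\ge\eta^2(1-\epsilon)^4\mu_3(B).$$
Since $(S_t)$ is a Markov chain, the conditional probability given $S_3$ that $S_1,S_2,S_3$ are not all equal is at most $2\epsilon$. Thus, for bounded measurable $\psi$,
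$$E\{\psi(L_1,L_2)\,1(R_1=0,R_2=1)\mid S_3=s\}=\omega(s)\psi(s)+(G\psi)(s).$$
We can choose versions such that $\omega\ge\eta^2(1-\epsilon)^4$ and $G$ is a kernel of mass at most $2\epsilon$.

Because $(11/12)^4>2/3$, we have $\inf\omega>2\epsilon$. A Neumann series therefore inverts this operator in the supremum norm. For any bounded measurable $\phi_0,\phi_1$, there are consequently bounded functions $h_0,h_1$ with
$$E\{h_a(Z)\mid S_3\}=\phi_a(L_3^{(a)}),\qquad a=0,1.\tag{S.3}$$

**Step 2: the same function is a bridge under $P'$.** Equation (S.3) implies
$$E[\{h_a(Z)-\phi_a(L_3)\}\,1(R_3=a)\mid O_3,O_4]=0.$$
This concerns only observed variables, so it also holds under $P'$. Define
$$g(s)=E'\{h_a(Z)\mid S_3=s\}-\phi_a(s_a),\qquad\xi(ds)=g(s)\,P'(S_3\in ds,R_3=a).$$
Let $\tilde S$ be the pair with coordinate $a$ equal to $L_3$ and coordinate $1-a$ equal to $L_4$. For every measurable $B$,
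$$E'\{g(S_3)\,1(R_3=a,\,R_4=1-a,\,\tilde S\in B)\}=0.$$

Split this signed measure according to whether $S_4=S_3$. On that event, with the indicated treatments, $\tilde S=S_3$, so the first part has total variation at least $\eta(1-\epsilon)\|\xi\|$. The second part has total variation at most $\epsilon\|\xi\|$. Since $\eta(1-\epsilon)>\epsilon$, we obtain $\xi=0$. Overlap gives $g(S_3)=0$ almost surely, so (S.3) holds under $P'$.

**Step 3: the joint law.** Under both laws, conditional independence and (S.3) give
$$E\{\phi_0(L_3^{(0)})\phi_1(L_3^{(1)})\}=E\{R_3\,h_0(Z)\phi_1(L_3)+(1-R_3)\,\phi_0(L_3)h_1(Z)\}.$$
The right side depends only on the observed distribution. Taking $\phi_0,\phi_1$ to be indicators shows that the two laws of $S_3$ agree on rectangles, and hence are equal. ∎
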